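# How Often One-Shot Recourse Succeeds: Exact Validity Laws and the Bias of the Signed-Curvature Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-shot recourse sends a rejected user along the gradient to the point where the linearized score vanishes. Yueksel's signed-curvature criterion predicts success when the curvature $\kappa$ along this path is nonnegative. We ask how often the step succeeds for a random score in high dimension, where the step is short, and whether the criterion becomes exact there. In general it does not. For Gaussian scores with smooth radial kernels, the step succeeds with probability at most $1/2$ in every dimension. In the high-dimensional limit the criterion overstates this probability by at least $\pi^{-1}\arctan 2^{-1/2}\approx0.196$, and both bounds are sharp. For smooth random networks of any fixed depth and arbitrary diverging widths, we compute both probabilities and give a corrected criterion that is asymptotically exact. For piecewise-linear activations, where $\kappa=0$, the step fails with probability tending to one, and we find the exact inflation that repairs it. For ReLU networks of width $n$ and depth of order $n^{1/3}$, validity is maximized by a universal inflation factor of about $4.5$.

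## 1 Introduction

A classifier with score $f$ rejects a user $x\in\mathbb R^d$ when $f(x)<0$. Put $m=|f(x)|$, $a=|\nabla f(x)|$ and $\hat g=\nabla f(x)/a$, and let $\phi(t)=f(x+t\hat g)$ be the ray profile. *One-shot recourse* recommends the step $d_p\hat g$ with $d_p=m/a$, which is the first iterate of DeepFool (Moosavi-Dezfooli et al., 2016). The step succeeds if $\phi(d_p)\ge0$.

Yueksel (2026) showed that the sign of $\kappa=\phi''(0)$ decides success outside the band $|\kappa|\le Md_p/3$, where $M$ is a Lipschitz constant of $\phi''$. In that paper's experiments this *signed-curvature criterion* is accurate on tabular data. On Fashion-MNIST it overstates validity, by 17.5 points for unregularized models.

This paper asks whether such an error disappears once the step is short. Random scores in high dimension are a natural test, because they are asymptotically linear over the whole step. We find that the quadratic and cubic terms of $\phi(d_p)$ nevertheless have the same order. The quadratic term is a fluctuation, while the cubic term has a deterministic coefficient, because the direction $\hat g$ is computed from the score itself.

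There are four results.

(i) For Gaussian scores with radial kernels, one-shot recourse succeeds at most half the time, and the limiting error of the criterion has a sharp positive lower bound (Theorem 3.1).

(ii) For smooth networks we find the joint law of the margin, the curvature and the endpoint score. This gives the exact validity and a corrected criterion (Theorem 4.1).

(iii) Every kink of a piecewise-linear activation, convex or concave, contributes to undershoot, and validity tends to zero (Theorem 5.1).

(iv) In deep ReLU networks the undershoot accumulates into an explicit limiting profile, which determines the best inflation factor (Theorem 7.1).

All proofs are in supplement S1.

**Related work.** *Recourse.* The criterion, the inflation rules and the signed-quadratic rule are those of Yueksel (2026), whose bounds hold for each score but do not determine a success probability. Szymkowiak et al. (2026) relate the outcome of DeepFool's first step empirically to the size of the linear regime of image encoders.

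*Random networks.* Daniely and Schacham (2020), Bubeck et al. (2021), Bartlett et al. (2021) and Montanari and Wu (2022) prove that gradient methods flip the sign of random networks of fixed depth. Daniely and Mehalel (2026) treat convolutional networks. The closest result is that of Montanari and Wu, which in our notation is $\phi(t)=f(x)+at+o_P(1)$ for steps of order one. This settles a step $\alpha d_p$ for fixed $\alpha\ne1$. At $\alpha=1$ the outcome is the sign of the error term, and we identify that term. We take from their proof the combination of Gaussian conditioning, a uniform central limit argument and Stein's lemma.

*Gaussian fields and depth.* The conditional mean of an isotropic field given its value and gradient is classical; Benning and Döring (2024) use it to choose step sizes. The critical regime of Corollary 4.2 is the edge of chaos of Poole et al. (2016). The contraction of angles by ReLU layers, which supplies one term in the proof of Theorem 7.1, is known at infinite width (Cho and Saul, 2009; Hayou et al., 2019).

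## 2 Recourse on Random Scores

Fix $x$ and let $f$ be random. The endpoint validity of the one-shot step and the criterion's prediction of it are
$$V=\mathbb P(\phi(d_p)\ge0\mid f(x)<0),\qquad \Pi=\mathbb P(\kappa\ge0\mid f(x)<0).$$
The first-crossing distance is $d_{\rm ray}=\inf\{t>0:\phi(t)\ge0\}$.

Our networks have widths $n_0=d,n_1,\dots,n_L$ and are defined by $h^0(y)=y$ and
$$z^\ell(y)=\frac{W^\ell h^{\ell-1}(y)}{\sqrt{n_{\ell-1}}},\qquad h^\ell(y)=\sigma_\ell(z^\ell(y)),\qquad f(y)=\frac{v\cdot h^L(y)}{\sqrt{n_L}}.$$
The entries of $W^\ell$ and $v$ are independent standard normals, and $|x|^2=d$.

Throughout, $\zeta,\eta,\xi$ are independent standard normals. The activations are not affine and satisfy $\mathbb E\sigma_\ell(\zeta)^2=1$; other weight variances are covered by rescaling them. A network is *smooth* if each $\sigma_\ell$ is $C^4$ with bounded derivatives of orders one to four. It is *piecewise linear* if each $\sigma_\ell$ is continuous with finitely many linear pieces.

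Put $\chi_\ell=\mathbb E\sigma_\ell'(\zeta)^2$, $p_\ell=\sigma_\ell'/\sqrt{\chi_\ell}$ and $\theta_\ell=(\chi_\ell\cdots\chi_L)^{-1/2}$. Define
$$\epsilon_\ell^2=\frac1d+\sum_{j=1}^{\ell}\frac{\mathbb Ep_j(\zeta)^4}{n_j},\qquad \nu_\ell(z)=\epsilon_{\ell-1}^2+\frac{p_\ell(z)^2}{n_\ell},\qquad \epsilon=\epsilon_L .$$
Except in Section 7, the depth and activations are fixed, and $d,n_1,\dots,n_L\to\infty$ at arbitrary relative rates.

We describe a step of length $t$ by its promised gain $s=at$. A *first-order gain* is a measurable function $s>0$ of $(f(x),\nabla f(x))$, which may depend on the widths, such that $s$ and $1/s$ are bounded in probability. Inflating the one-shot step by $\alpha$ corresponds to $s=\alpha m$.

## 3 Gaussian Scores

By Schoenberg (1938), a continuous function $K$ with $K(0)=1$ makes $K(|x-y|)$ a covariance in every dimension exactly when $K(t)=\mathbb Ee^{-St^2/2}$ for some random $S\ge0$. We assume $\mathbb ES^3<\infty$, so that the field is $C^2$, and choose the unit of length so that $\mathbb ES=1$. Then $B=\mathbb ES^2\ge1$, with equality only for the Gaussian kernel.

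**Theorem 3.1 (at most one half).** *Let $f$ be a centered Gaussian field with such a covariance. In every dimension,*
$$V\le\frac12,\qquad \Pi=\frac12+\frac1\pi\arctan\frac1{\sqrt{3B-1}},$$
*and $V=1/2$ if and only if $B=1$. The bound on $V$ also holds conditionally on $(f(x),\nabla f(x))$. Moreover,*
$$\lim_{d\to\infty}(\Pi-V)=\frac1\pi\arctan\frac{\sqrt{3B-1}}2\ \ge\ \frac1\pi\arctan\frac1{\sqrt2},$$
*and this is also the limiting probability that the criterion misjudges a rejected user.*

For the Gaussian kernel the criterion predicts $69.6\%$ validity and the truth is $50\%$, whatever the dimension. The gap persists although $d_p\to0$ and the relative error $\phi(d_p)/m$ of the linearization is $O_P(1/d)$.

## 4 Smooth Networks

The law for networks involves three constants, $\mu$, $\Delta$ and $\Gamma$, built from Gaussian integrals. In their definitions, $\sigma_\ell$, $p_\ell$, $\nu_\ell$ and their derivatives are evaluated at $\zeta$. A backward recursion gives
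$$k_L=0,\qquad k_{\ell-1}=k_\ell\,\mathbb E[\zeta\sigma_\ell p_\ell]+2\theta_\ell\,\mathbb E[\zeta p_\ell p_\ell'].$$
With $U_\ell=p_\ell\eta/\sqrt{n_\ell}+\epsilon_{\ell-1}\xi$ and $\mu_0=k_0/d$, a forward recursion gives
$$F_\ell=\theta_\ell\,\eta p_\ell'U_\ell^2+\frac{k_\ell}{\sqrt{n_\ell}}\,\sigma_\ell p_\ell U_\ell+\mu_{\ell-1}\,\zeta p_\ell\eta,\qquad \mu_\ell=\mathbb E[\eta\sigma_\ell F_\ell].$$
Finally,
$$\mu=\mu_L,\qquad \Delta^2=\sum_{\ell=1}^L(\mathbb EF_\ell^2-\mu_\ell^2),\qquad \Gamma=\sum_{\ell=1}^L\theta_\ell\,\mathbb E\Big[\big(\theta_\ell p_\ell p_\ell''+\tfrac12k_\ell\sigma_\ell p_\ell'\big)\nu_\ell\Big].$$

**Theorem 4.1 (validity law).** *For a smooth network, $\mu,\Gamma=O(\epsilon^2)$ and $\Delta\asymp\epsilon^2$. There is a random variable $N$ such that $(f(x),N)$ converges in law to a pair of independent standard normals and, for every first-order gain $s$,*
$$\frac{\kappa}{a^2}=\mu f(x)+\Delta N+o_P(\epsilon^2),$$
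$$\phi(s/a)=f(x)+s+\frac{\kappa}{2a^2}s^2+\frac\Gamma2s^3+o_P(\epsilon^2).$$
*Consequently,*
$$V=\frac12+\frac1\pi\arctan\frac{\Gamma-\mu}{\Delta}+o(1),\qquad \Pi=\frac12-\frac1\pi\arctan\frac{\mu}{\Delta}+o(1).$$
*The criterion $\kappa\ge0$ misjudges a rejected user with probability $|\Pi-V|+o(1)$, which tends to zero if and only if $\Gamma=o(\epsilon^2)$. The corrected criterion $\kappa+\Gamma a^2m\ge0$ is right with probability tending to one.*

The curvature thus carries enough information, but its threshold must move in proportion to the user's margin. With threshold zero, the errors asymptotically all point one way, set by the sign of $\Gamma$.

**Corollary 4.2 (optimism of the criterion).**

*(a) With one hidden Softplus or tanh layer, at any fixed weight scale, $\limsup\Gamma/\epsilon^2<0$ and $\liminf(\Pi-V)>0$.*

*(b) Let all widths equal $d$, and let all layers use one smooth $\sigma$ with $\mathbb E\sigma'(\zeta)^2=1$ and $|\mathbb E\zeta\sigma(\zeta)\sigma'(\zeta)|<1$. Then, as $L\to\infty$,*
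$$\lim_{d\to\infty}V\asymp L^{-1/2},\qquad \lim_{d\to\infty}\Pi=\tfrac12+O(L^{-1/2}).$$

Part (b) covers $\sigma=c_0+c_1\tanh$ with suitable constants. In such deep networks nearly every recommendation fails, while the criterion approves about half of them.

## 5 Piecewise-Linear Networks

With probability tending to one, a piecewise-linear network is affine near $x$. Thus $\kappa=0$, and the outcome depends on the kinks that the path crosses. Write $[u]_{z_*}=u(z_*^+)-u(z_*^-)$ for the jump of $u$ at $z_*$, and put
$$\gamma=\frac1{2\pi}\sum_{\ell=1}^L\theta_\ell\sum_{z_*}e^{-z_*^2/2}\,[p_\ell]_{z_*}\,[p_\ell\sqrt{\nu_\ell}]_{z_*},$$
where $z_*$ runs over the breakpoints of $\sigma_\ell$. The two jumps always have the same sign, so every term is positive.

**Theorem 5.1 (kinks cause undershoot).** *For a piecewise-linear network, $\gamma\asymp\epsilon$, and for every first-order gain $s$,*
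$$\phi(s/a)=f(x)+s-\gamma s^2+o_P(\epsilon).$$
*Hence $V\to0$. For fixed $u\ge0$, inflation by $\alpha=1+u\gamma$ has limiting validity $\mathbb P(|\zeta|\le u)$. The step $d_p(1+u\gamma m)$ has limiting validity one if $u>1$ and zero if $u<1$.*

For ReLU,
$$\gamma=\frac1\pi\sum_{\ell=1}^L\Big(\frac1d+\sum_{j=1}^\ell\frac2{n_j}\Big)^{1/2}.$$
With $d=784$ and widths $(256,128)$, we get $\gamma\approx0.08$. To leading order, $95\%$ validity then requires $\alpha\approx1.16$.

## 6 First Crossings and the Signed-Quadratic Rule

The signed-quadratic rule recommends $d_{\rm quad}=2d_p/(1+\sqrt{1+2\kappa d_p/a})$, the root of the second-order Taylor polynomial of $\phi$.

**Proposition 6.1 (first crossings).** *Suppose that the ratios $n_\ell/n_{\ell-1}$ are bounded above, and condition on rejection. With probability tending to one, $\phi$ is strictly increasing on $[0,2d_p]$, so a step in this range succeeds exactly when it reaches $d_{\rm ray}$. For piecewise-linear and smooth networks, respectively,*
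$$\frac{d_{\rm ray}}{d_p}=1+\gamma m+o_P(\epsilon),\qquad \frac{d_{\rm ray}-d_{\rm quad}}{d_p}=-\frac{\Gamma m^2}2+o_P(\epsilon^2).$$

For the networks of Corollary 4.2(a) with $n_1=O(d)$, the signed-quadratic rule therefore fails with probability tending to one. Its error has the same order as that of the one-shot step, since it removes the random part of the miss and leaves a systematic undershoot.

## 7 Deep ReLU Networks

At equal hidden widths $n$, their contribution to $\gamma$ grows like $\sqrt{L^3/n}$. The next result describes the regime where this is of order one. For $0<\lambda\le1$ put
$$I(\lambda)=\int_\lambda^1r^{-4/3}(1-r)^{-1/3}\,dr,\qquad G(\lambda)=\frac{\pi}{\sqrt3}\,\lambda\, I(\lambda)^{3/2}.$$

**Theorem 7.1 (limiting profile).** *Consider ReLU networks with $n_1=\dots=n_L=n\to\infty$, $\sqrt{L^3/n}\to\delta\in(0,\infty)$ and $d/L^2\to\infty$. For every first-order gain $s$,*
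$$\phi(s/a)=f(x)+\lambda s+o_P(1),\qquad\text{where } I(\lambda)=(3\delta^2s^2/\pi^2)^{1/3}.$$
*Inflation by a fixed $\alpha\ge1$ has limiting validity $\mathbb P(|\zeta|\le G(1/\alpha)/\delta)$. The function $G$ has a unique maximizer $\lambda_*$, and no first-order gain has higher limiting validity than inflation by $1/\lambda_*$.*

Numerically, $1/\lambda_*\approx4.5$ and $G(\lambda_*)\approx1.79$. The best factor does not depend on $\delta$, and inflating beyond it lowers validity. In the limit, no fixed factor serves a user whose margin exceeds $G(\lambda_*)/\delta$.

## 8 Discussion

For unregularized Fashion-MNIST models, Yueksel (2026) reports validity near $52\%$, a prediction that is 17.5 points higher, and pointwise agreement of $82.5\%$. The last two numbers imply that essentially all errors point one way, as they do in Theorems 3.1 and 4.1. The Gaussian-kernel limits are $50\%$, 19.6 points and $80.4\%$. That paper also reports only $15.7\%$ validity for the signed-quadratic rule across its Fashion-MNIST models, which is the direction Proposition 6.1 gives when $\Gamma<0$. Those networks are trained and fall outside our theorems, so the numerical closeness may be partly accidental.

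One kind of trained model is covered. Suppose the labels come from a score drawn from one of our priors, and the deployed score is a posterior sample. The deployed score then has the prior as its marginal law, so all our results hold at every sample size.

**Limitations.** Our probabilities average over the score, so they describe validity pooled over models. The network results are asymptotic, and we report no experiments. Theorem 7.1 concerns endpoints at gains of order one and does not exclude crossings farther along the ray.

## 9 Conclusion

A short step does not make the signed-curvature criterion exact. On smooth random scores in high dimension, a deterministic cubic term competes with the curvature, and on piecewise-linear networks the kinks produce a systematic undershoot. At fixed depth both effects can be computed from the architecture and corrected without further model queries. The corresponding laws after gradient training remain open.

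# Supplementary Material

## S1. Proofs and Derivations

### Notation

For $u\in\mathbb R^k$, $|u|$ is the Euclidean norm and $\|u\|=|u|/\sqrt k$. For a unit vector $e$, $P_e$ is the projection onto $e^\perp$. Products and functions of vectors act coordinatewise. The vectors $z^\ell,h^\ell$ without an argument are evaluated at $x$, and we drop the layer index when it is fixed. We set $\theta_{L+1}=1$. By rotational symmetry,
$$\mathbb P(\eta+u|\zeta|\ge0)=\tfrac12+\tfrac1\pi\arctan u.\tag{S1.1}$$

### Proof of Theorem 3.1

The value $f(x)$ and the coordinates of $\nabla f(x)$ are independent standard normals. Conditioning on them gives, at a rejected point,
$$\phi(t)=-mK(t)-aK'(t)+Y(t).$$
Here $Y$ is a centered Gaussian process, independent of the value and gradient, with covariance $K(t-t')-K(t)K(t')-K'(t)K'(t')$. Its law does not depend on $d$, and its paths are $C^2$ with $Y(0)=Y'(0)=0$. For $t>0$, $Y(t)$ is nondegenerate, because the spectral measure has a component with positive density.

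Since $K(t)=1-t^2/2+Bt^4/8+O(t^6)$, we have $\kappa=m+Y''(0)$ and $\operatorname{Var}Y''(0)=3B-1$. Equation (S1.1) gives $\Pi$.

At $t=d_p=m/a$, the conditional mean of $\phi(t)$ is
$$m\big(\mathbb E[Se^{-St^2/2}]-\mathbb Ee^{-St^2/2}\big)=m\operatorname{Cov}(S,e^{-St^2/2}).$$
This is zero if $S$ is constant. Otherwise it is negative, because $e^{-St^2/2}$ decreases strictly in $S$. This proves the claims about $V$ in fixed dimension.

As $d\to\infty$, $d_p\to0$ in probability, and the covariance above is $-(B-1)t^2/2+o(t^2)$. Hence
$$2\phi(d_p)/d_p^2=Y''(0)-(B-1)m+o_P(1)=\kappa-Bm+o_P(1).$$
In the limit, success therefore implies $\kappa\ge0$. With $r=\sqrt{3B-1}$, (S1.1) and the addition formula give
$$\pi(\Pi-V)\to\arctan\frac1r+\arctan\frac{B-1}r=\arctan\frac r2.\qquad\square$$

### Reduction to One Layer

*Outline.* We write the departure from linearity as a sum over layers. Gaussian conditioning then turns each layer's term into a sum over independent Gaussian vectors, with finitely many random parameters.

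**An exact decomposition.** Define the normalized backward pass by
$$b^L=v,\qquad g^\ell=p_\ell(z^\ell)b^\ell,\qquad b^{\ell-1}=(W^\ell)^\top g^\ell/\sqrt{n_\ell}.$$
Then $\nabla f(x)=b^0/(\theta_1\sqrt d)$. For a gain $s\ge0$ put
$$w^0=\frac{b^0}{\sqrt d\,\|b^0\|^2},\qquad D^\ell=\frac{W^\ell w^{\ell-1}}{\sqrt{n_{\ell-1}}},\qquad w^\ell=p_\ell(z^\ell)D^\ell+\Psi_\ell(z^\ell,D^\ell),$$
where
$$\Psi_\ell(z,D)=\int_0^D\big(p_\ell(z+s\theta_\ell u)-p_\ell(z)\big)\,du.$$
By induction, the point $y=x+(s/a)\hat g$ satisfies $z^\ell(y)-z^\ell=s\theta_\ell D^\ell$ and $h^\ell(y)-h^\ell=s\theta_{\ell+1}w^\ell$. The numbers $\lambda_\ell=b^\ell\cdot w^\ell/\sqrt{n_\ell}$ satisfy $\lambda_0=1$ and
$$\lambda_{\ell-1}=\frac{g^\ell\cdot D^\ell}{\sqrt{n_\ell}},\qquad \lambda_\ell-\lambda_{\ell-1}=\frac{b^\ell\cdot\Psi_\ell}{\sqrt{n_\ell}},\qquad \phi(s/a)=f(x)+s\lambda_L.\tag{S1.2}$$

**Conditioning.** Let $e=h^{\ell-1}/|h^{\ell-1}|$ and $e'=g^\ell/|g^\ell|$. Whenever a vector to be normalized is zero, use a fixed unit vector. We may realize the weights as $v=\eta^L$ and
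$$W^\ell=\zeta^\ell e^\top+e'(\eta^{\ell-1})^\top P_e+P_{e'}\widetilde W^\ell P_e,\tag{S1.3}$$
with all $\zeta^\ell,\eta^\ell,\widetilde W^\ell$ independent and standard Gaussian. Indeed, the forward pass reveals only $W^\ell e=\zeta^\ell$. Given that pass, $e'$ depends only on higher layers, and the backward pass reveals only $e'^\top W^\ell P_e$. Both passes, and hence $s$, are functions of the $\zeta$'s and $\eta$'s.

In layer $\ell$, (S1.3) gives $z=q\zeta$ with $q=\|h^{\ell-1}\|$. It also gives $b=\beta\eta+\omega h/\sqrt n$ with $\beta=\|g^{\ell+1}\|$ and a scalar $\omega$. In the last layer $\beta=1$ and $\omega=0$. The numbers $r_\ell=b^\ell\cdot h^\ell/\sqrt{n_\ell}$ satisfy $r_L=f(x)$ and
$$r_\ell=\beta\frac{\eta\cdot h}{\sqrt n}+\omega\|h\|^2,\qquad r_{\ell-1}=\frac{g\cdot z}{\sqrt n}=\beta\frac{\eta\cdot(p(z)z)}{\sqrt n}+\omega\frac{h\cdot(p(z)z)}n.\tag{S1.4}$$
The law of large numbers gives $\|h^\ell\|\to1$ in probability in every layer. Since $\eta$ is independent of $z$, downward induction with (S1.4) gives $r_\ell,\omega=O_P(1)$ and $\beta,\|b\|,\|g\|\to1$. In particular $a\to1/\theta_1$, and $f(x)$ is asymptotically standard normal.

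**Coordinates.** Put $\bar w^0=\eta^0/\sqrt d$, and recursively
$$\xi^\ell=\widetilde W^\ell\bar w^{\ell-1}/|\bar w^{\ell-1}|,\qquad \bar w_i^\ell=(p_\ell U_\ell)(\zeta_i^\ell,\eta_i^\ell,\xi_i^\ell).$$
These vectors do not depend on $s$. Let $\rho=\rho_{\ell-1}=e\cdot w^{\ell-1}/\sqrt{n_{\ell-1}}$, and write
$$P_ew^{\ell-1}/\sqrt{n_{\ell-1}}=\tau\,\bar w^{\ell-1}/|\bar w^{\ell-1}|+\tau'u',$$
with $u'$ a unit vector orthogonal to $\bar w^{\ell-1}$. Put $\xi'=\widetilde W^\ell u'$.

Both unit vectors are determined by the $\zeta$'s, the $\eta$'s and the matrices $\widetilde W^j$ with $j<\ell$. The vectors $X_i=(\zeta_i,\eta_i,\xi_i,\xi_i')$ are therefore standard Gaussian and independent across neurons and layers. Those of layer $\ell$ are independent of its $q$. By (S1.3), for some scalar $c$,
$$z_i=q\zeta_i,\qquad b_i=\beta\eta_i+\frac{\omega\sigma(z_i)}{\sqrt n},\qquad D_i=\frac{c\,p(z_i)b_i}{\sqrt n}+\rho\zeta_i+\tau\xi_i+\tau'\xi_i'.\tag{S1.5}$$
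The first identity of (S1.2) determines $c$:
$$\lambda_{\ell-1}=c\|g\|^2+\rho\,r_{\ell-1}/q+g\cdot(\tau\xi+\tau'\xi')/\sqrt n.\tag{S1.6}$$

Write $\mathrm E$ for expectation over a fresh $X$ with all scalar parameters frozen, and put $\mathbb GF=n^{-1/2}\sum_i(F(X_i)-\mathrm EF)$. For the functions $\Xi(z,D)$ used below, integration by parts in $\eta$ gives
$$\sqrt n\,\mathrm E[b\,\Xi]=\omega\,\mathrm E[\sigma(z)\Xi]+c\beta^2\,\mathrm E[p(z)\,\partial_D\Xi].\tag{S1.7}$$

**The induction.** We will show for each $\ell$ that
$$\|w^\ell-\bar w^\ell\|=o_P(\epsilon),\qquad \rho_\ell=o_P(\epsilon),\qquad \lambda_\ell=1+o_P(1).\tag{S1.8}$$
This holds for $\ell=0$, where $\rho_0=r_0/(d\|b^0\|^2)$. Assume it for $\ell-1$. Since $\mathbb E(p_jU_j)^2=\epsilon_j^2$, we have $\|\bar w^{\ell-1}\|=\epsilon_{\ell-1}+o_P(\epsilon)$. Thus $\tau=\epsilon_{\ell-1}+o_P(\epsilon)$ and $\tau'=o_P(\epsilon)$, and (S1.6) gives $c\to1$. The parameter vector
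$$\hat\vartheta=\big(\beta,\ c,\ \rho/\epsilon,\ (\tau-\epsilon_{\ell-1})/\epsilon,\ \tau'/\epsilon,\ \omega,\ s\big)$$
is therefore tight, and its first five coordinates tend to $(1,1,0,0,0)$.

At an arbitrarily small cost in probability, we restrict $q$ to $[1/2,2]$ and $\hat\vartheta$ to a compact box $\mathcal B$. In the piecewise-linear case the box keeps $s$ away from zero. Let $\mathcal B_0\subset\mathcal B$ be the slice on which the first five coordinates equal their limits.

Since $n^{-1/2}\le\epsilon$, we have $|D|\le C\epsilon(1+|X|)$ on $\mathcal B$. In the smooth case $|\Psi|\le CD^2$. In the piecewise-linear case,
$$|\Psi|\le C|D|\,\mathbf 1\{z\text{ lies within }C|D|\text{ of a breakpoint}\}.\tag{S1.9}$$
In both cases $\|\Psi\|=o_P(\epsilon)$. Equation (S1.5) and the almost-everywhere continuity of $p$ give $\|p(z)D-\bar w^\ell\|=o_P(\epsilon)$, which proves the first claim of (S1.8). The second follows because the products $h_i\bar w_i^\ell$ are independent and centered given $q$. The third is verified in each of the next two proofs, using the following standard lemma.

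**Lemma S1.10 (random parameters).** *For $\vartheta\in\mathcal B$, let $F_\vartheta$ be functions, which may depend on the widths and on $q$, such that*
$$|F_\vartheta(X)-F_{\vartheta'}(X)|\le C(1+|X|)^C|\vartheta-\vartheta'|.$$
*If $\mathrm EF_\vartheta^2\to0$ in probability for each $\vartheta\in\mathcal B_0$, then $\mathbb GF_{\hat\vartheta}=o_P(1)$.*

*Proof.* Given $q$, the Marcinkiewicz–Zygmund inequality bounds the $k$th absolute moment of $\mathbb G(F_\vartheta-F_{\vartheta'})$ by $C_k|\vartheta-\vartheta'|^k$, for every $k\ge2$. By Kolmogorov's continuity theorem, $\vartheta\mapsto\mathbb GF_\vartheta$ has Hölder-$\frac12$ constant $O_P(1)$. By Chebyshev's inequality it tends to zero on each finite subset of $\mathcal B_0$. Take finer and finer nets of $\mathcal B_0$, and use $\operatorname{dist}(\hat\vartheta,\mathcal B_0)\to0$. $\square$

### Proof of Theorem 4.1

*Outline.* Each layer contributes a fluctuation and a drift. The layers are coupled through $r_\ell$ and $\rho_\ell$, and the recursions for $\mu_\ell$ and $k_\ell$ cancel this coupling.

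Write $\Psi=\frac12s\theta R$, where
$$R(z,D)=2D^2\int_0^1(1-u)\,p'(z+us\theta D)\,du,$$
and put $T_\ell=b\cdot R/\sqrt n$. By (S1.2),
$$\phi(s/a)=f(x)+s+\tfrac12s^2Q_s,\qquad Q_s=\sum_\ell\theta_\ell T_\ell.$$
Since $Q_s$ is continuous in $s$, we have $Q_0=\kappa/a^2$. The argument below applies both to a first-order gain and to $s=0$. We add $\rho_\ell=O_P(\epsilon^2)$ to the induction; it holds for $\ell=0$.

**One layer.** Apply Lemma S1.10 to
$$\epsilon^{-2}\big(bR-\eta p'(\zeta)U^2\big)\quad\text{and}\quad \epsilon^{-1}\big(\sigma(z)w-\sigma(\zeta)p(\zeta)U\big).$$
The Lipschitz bounds follow from (S1.5) and the bounded derivatives of $\sigma$. On $\mathcal B_0$ the second moments vanish in the limit by dominated convergence. Thus
$$\mathbb G[bR]=\mathbb G[\eta p'U^2]+o_P(\epsilon^2),\qquad \mathbb G[\sigma w]=\mathbb G[\sigma pU]+o_P(\epsilon).$$

For the means, Taylor's theorem gives
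$$R=p'D^2+O(|D|^3),\qquad \partial_DR=2p'D+s\theta p''D^2+O(|D|^3).$$
Given $\zeta$, the variable $D$ has mean $c\omega p\sigma/n+\rho\zeta$, which is $O_P(\epsilon^2)(1+|\zeta|)$, and variance $\nu(z)+o_P(\epsilon^2)$. Using (S1.7) and $q,c,\beta\to1$, we obtain up to $o_P(\epsilon^2)$
$$\sqrt n\,\mathrm E[bR]=\omega\,\mathbb E[\sigma p'(\nu+2p^2/n)]+2\rho\,\mathbb E[\zeta pp']+s\theta\,\mathbb E[pp''\nu],$$
$$\mathrm E[\sigma w]=\omega\,\mathbb E[\sigma^2p^2]/n+\rho\,\mathbb E[\zeta\sigma p]+\tfrac12s\theta\,\mathbb E[\sigma p'\nu].$$

Define $\mathbb HF=\mathbb GF+\omega\,\mathbb E[\eta\sigma F]$. Note that $\mathbb E[\eta^2U^2\mid\zeta]=\nu+2p^2/n$, that $\mathbb E[\eta U\mid\zeta]=p/\sqrt n$, and that $\|h\|\rho_\ell=h\cdot w/n$. Up to $o_P(\epsilon^2)$, we therefore have
$$\begin{aligned}T_\ell&=\mathbb H[\eta p'U^2]+2\rho_{\ell-1}\mathbb E[\zeta pp']+s\theta\,\mathbb E[pp''\nu],\\ \rho_\ell&=n^{-1/2}\,\mathbb H[\sigma pU]+\rho_{\ell-1}\mathbb E[\zeta\sigma p]+\tfrac12s\theta\,\mathbb E[\sigma p'\nu].\end{aligned}\tag{S1.11}$$
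Both are $O_P(\epsilon^2)$, which closes the induction. In the same notation, (S1.4) reads
$$r_\ell=\mathbb H[\eta\sigma]+o_P(1),\qquad r_{\ell-1}=\mathbb H[\zeta p\eta]+o_P(1).\tag{S1.12}$$

**Summing the layers.** The definitions give $k_\ell=O(1)$ and $\mu_\ell,\Gamma=O(\epsilon^2)$, and every moment of $F_\ell/\epsilon^2$ is bounded. Put
$$E_\ell=\sum_{j\le\ell}\theta_jT_j+k_\ell\rho_\ell-\mu_\ell r_\ell .$$
Then $E_0=o_P(\epsilon^2)$ and $E_L=Q_s-\mu f(x)$. Insert (S1.11) and (S1.12) into $E_\ell-E_{\ell-1}$. The terms in $\rho_{\ell-1}$ cancel by the recursion for $k_\ell$, leaving
$$E_\ell-E_{\ell-1}=\mathbb H[F_\ell-\mu_\ell\eta\sigma]+s\Gamma_\ell+o_P(\epsilon^2),$$
where $\Gamma_\ell$ is the $\ell$th summand of $\Gamma$. The function $F_\ell-\mu_\ell\eta\sigma$ is orthogonal to $\eta\sigma$, so $\mathbb H$ equals $\mathbb G$ on it. Hence
$$Q_s=\mu f(x)+\Delta N+\Gamma s+o_P(\epsilon^2),\qquad N=\frac1\Delta\sum_\ell\mathbb G_\ell[F_\ell-\mu_\ell\eta\sigma_\ell].$$
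The variable $N$ does not depend on $s$, so both expansions follow.

**The limit law.** Each $F_\ell$ is odd in $(\eta,\xi)$ and hence centered, so $N$ has variance one. Given $\zeta$, the degree-three Hermite component of $F_\ell-\mu_\ell\eta\sigma$ is that of $\theta p'\eta U^2$. Therefore
$$\mathbb EF_\ell^2-\mu_\ell^2\ \ge\ \theta^2\,\mathbb E\Big[p'^2\Big(\frac{6p^4}{n^2}+\frac{8p^2\epsilon_{\ell-1}^2}n+2\epsilon_{\ell-1}^4\Big)\Big]\ \ge\ 2\theta^2\,\mathbb E[p'^2\nu^2].\tag{S1.13}$$
Since $\sigma_L$ is not affine, $p_Lp_L'\not\equiv0$, and so $\Delta\asymp\epsilon^2$.

We have $f(x)=\mathbb G_L[\eta\sigma_L]+o_P(1)$, and this sum is uncorrelated with $N$. Lyapunov's central limit theorem gives the joint limit.

On rejection $f(x)=-m$, success is the event $Q_m\ge0$, and the criterion is $Q_0\ge0$. Pass to subsequences on which $\mu/\Delta$ and $\Gamma/\Delta$ converge. Then (S1.1) gives $V$ and $\Pi$. The two limiting events are nested, which gives the probability of disagreement. Finally, $Q_m=Q_0+\Gamma m+o_P(\Delta)$ and the limit of $Q_m/\Delta$ has no atom, which proves the corrected criterion. $\square$

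### Proof of Theorem 5.1

The map $p\mapsto p\sqrt{\epsilon_{\ell-1}^2+p^2/n}$ has derivative between $\sqrt{\epsilon_{\ell-1}^2+p^2/n}$ and twice that. Each term of $\gamma$ from layer $\ell$ is therefore positive and of order $\epsilon_\ell$, so $\gamma\asymp\epsilon$.

We have $|\partial_D\Psi|\le C$ and $|\partial_s\Psi|\le C|D|/s$ almost everywhere. With (S1.9), this lets us apply Lemma S1.10 to $b\Psi/\epsilon$, so $\mathbb G[b\Psi]=o_P(\epsilon)$. Equation (S1.9) also gives $\mathrm E[\sigma\Psi]=o_P(\epsilon)$. By (S1.2) and (S1.7),
$$\lambda_\ell-\lambda_{\ell-1}=c\beta^2\,\mathrm E\big[p(z)\big(p(z+s\theta D)-p(z)\big)\big]+o_P(\epsilon).$$
The expectation equals
$$\sum_{z_*}[p]_{z_*}\,\mathrm E\Big[p(z)\big(\mathbf 1\{z<z_*<z+s\theta D\}-\mathbf 1\{z+s\theta D<z_*<z\}\big)\Big].$$

Given $z$, the variable $D/\epsilon$ is normal with mean $o_P(1)(1+|z|)$ and variance $\nu(z)/\epsilon^2+o_P(1)$. Substitute $z=z_*+\epsilon u$. The conditional crossing probabilities are at most $Ce^{-u^2/C}$, so dominated convergence applies. Since $\mathbb E\zeta_+=1/\sqrt{2\pi}$, the first indicator contributes
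$$\frac{e^{-z_*^2/2}}{\sqrt{2\pi}}\;p(z_*^-)\;\frac{s\theta\sqrt{\nu(z_*^-)}}{\sqrt{2\pi}}+o_P(\epsilon).$$
The second contributes the same expression at $z_*^+$, with a minus sign. Hence
$$\lambda_\ell-\lambda_{\ell-1}=-\frac{s\theta}{2\pi}\sum_{z_*}e^{-z_*^2/2}[p]_{z_*}[p\sqrt\nu]_{z_*}+o_P(\epsilon).$$
This closes the induction (S1.8), and summing over layers gives the expansion.

On rejection, the gain $s=(1+u\gamma)m$ gives $\phi(s/a)/\gamma=m(u-m)+o_P(1)$. The gain $s=m(1+u\gamma m)$ gives $\phi(s/a)/\gamma=(u-1)m^2+o_P(1)$. Since $m$ converges in law to $|\zeta|$, the validity claims follow. $\square$

### Proof of Corollary 4.2

(a) Here $\Gamma=\theta^2(\mathbb E[pp'']/d+\mathbb E[p^3p'']/n_1)$, so it suffices to show $\mathbb E[p^jp'']<0$ for $j=1,3$. For Softplus, $p$ is positive and increasing, while $p''$ is odd and negative on $(0,\infty)$. Pairing $\zeta$ with $-\zeta$ gives the claim. For tanh, $p>0$ and $\zeta p'\le0$, so integration by parts gives
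$$\mathbb E[p^jp'']=\mathbb E[\zeta p^jp']-j\,\mathbb E[p^{j-1}p'^2]<0.$$

(b) Now $\theta_\ell=1$ and $p=\sigma'$. Put $A=\mathbb E[\zeta\sigma p]$. Then $k_\ell=k_\infty(1-A^{L-\ell})$ with $k_\infty=2\mathbb E[\zeta pp']/(1-A)$. Integration by parts gives $\mathbb E[\sigma p']=A-1$ and $\mathbb E[\zeta pp']=\mathbb Ep'^2+\mathbb E[pp'']$. Thus
$$\mathbb E[pp''+\tfrac12k_\infty\sigma p']=-\mathbb Ep'^2.$$
Since $d\nu_\ell=\ell\,\mathbb Ep^4+O(1)$, it follows that
$$d\,\Gamma=-\tfrac12L^2\,\mathbb Ep^4\,\mathbb Ep'^2+O(L).$$

The recursion $\mu_\ell=A\mu_{\ell-1}+O(\ell/d)$ gives $\mu_\ell=O(\ell/d)$ for $\ell\ge1$, and then $\mathbb EF_\ell^2=O(\ell^2/d^2)$. With (S1.13), this gives $d\,\Delta\asymp L^{3/2}$. Theorem 4.1 now yields both limits.

For the example $c_0+c_1\tanh$, choose $c_1$ so that $\mathbb E\sigma'^2=1$. The Gaussian Poincaré inequality gives $c_1^2\,\mathbb E\tanh^2\zeta<1$, so some $c_0$ makes $\mathbb E\sigma^2=1$. Since $0<z\tanh'z<\tanh z$ for $z>0$, we get $0<A<1$. $\square$

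### Proof of Proposition 6.1

The operator norm of $W^\ell$ is $O_P(\sqrt{n_\ell}+\sqrt{n_{\ell-1}})$. Hence each path $z^\ell(t)=z^\ell(x+t\hat g)$ is $\Lambda$-Lipschitz in Euclidean norm, with $\Lambda=O_P(1)$. Differentiating (S1.2) gives, for almost every $t$,
$$\phi'(t)-a=\sum_\ell\frac1{\theta_\ell\sqrt{n_\ell}}\sum_ib_i\big(p(z_i(t))-p(z_i)\big)\dot z_i(t).$$
By Cauchy–Schwarz, the $\ell$th term is at most $\Lambda\theta_\ell^{-1}\|b\,(p(z(t))-p(z))\|$ in absolute value.

Fix $T,\iota>0$. At each $t\le T$, at most $(\Lambda T/\iota)^2$ coordinates have moved by more than $\iota$. They contribute $o_P(1)$ to the squared norm, uniformly in $t$, because $\max_ib_i^2/n\to0$. On the other coordinates, $p$ changes by at most $C\iota$ unless $z_i$ lies within $\iota$ of a breakpoint. Together these contribute $O(\iota)+o_P(1)$, by the law of large numbers.

Thus $\operatorname{ess\,sup}_{t\le T}|\phi'(t)-a|\to0$ in probability. Since $d_p=O_P(1)$ and $a\to1/\theta_1$, monotonicity follows, and
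$$\frac{d_{\rm ray}}{d_p}=1-(1+o_P(1))\frac{\phi(d_p)}m.$$
Insert Theorem 5.1 or Theorem 4.1 with $s=m$. In the smooth case, use $d_{\rm quad}/d_p=1-\kappa m/(2a^2)+O_P(\epsilon^4)$. $\square$

### Proof of Theorem 7.1

*Outline.* We repeat the one-layer computation with errors that are uniform over layers. The resulting recursion approximates a differential equation with a first integral.

Here $\sigma(z)=\sqrt2z_+$, $p=\sqrt2\,\mathbf 1\{z>0\}$, $\theta_\ell=1$ and $n\asymp L^3$. Construct $\xi^\ell$ from $P_ew^{\ell-1}$ in place of $\bar w^{\ell-1}$. The exact identities (S1.2)–(S1.7) still hold, now with $\tau'=0$ and $\rho^2+\tau^2=\|w^{\ell-1}\|^2$.

At an arbitrarily small cost in probability, assume that $|f(x)|$, $s$ and $1/s$ are bounded. Write $\widetilde O(\cdot)$ for $O(L^{0.1}\,\cdot)$. All bounds below hold simultaneously in every layer, with probability tending to one.

**The two passes.** Since $p(z)z=\sigma(z)$, (S1.4) gives $r_\ell=f(x)$ for all $\ell$. Each layer multiplies $\|h\|$ by $1+\widetilde O(n^{-1/2})$. Downward induction then gives $\omega=\widetilde O(1)$ and $\|g\|=\beta+\widetilde O(n^{-1/2})$. Summing over layers shows that $q,\beta,\|g\|=1+o(1)$. At the input, $\|w^0\|=O(d^{-1/2})=o(1/L)$ and $\rho_0=O(1/d)$.

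**Fluctuations.** Fix a large $C_0$, and consider the layers up to the first violation of $|\lambda_{\ell-1}|\le C_0$ or $\|w^{\ell-1}\|\le C_0/L$. In these layers (S1.6) gives $c=\lambda_{\ell-1}+o(1)$, and $|D|\le C(1+|X|)/L$.

For fixed parameters, Rosenthal's inequality and (S1.9) bound every moment of
$$L^2\,\mathbb G[w^2],\qquad L\,\mathbb G[\sigma w],\qquad L^{3/2}\,\mathbb G[b\Psi].$$
Each is therefore $\widetilde O(1)$ outside an event whose probability is smaller than any power of $1/n$. The functions $w^2$, $\sigma w$ and $b\Psi$ are $C(1+|X|)^2$-Lipschitz in $(q,\beta,\omega,c,\rho,\tau,s)$, because $p(q\zeta)$ does not depend on $q$. A union bound over the layers and a parameter grid of mesh $n^{-2}$ extends the estimates to the random parameters.

**Means.** First,
$$\mathrm E[\sigma w]=q\rho+2c\omega q^2/n+\mathrm E[\sigma\Psi],\qquad \mathrm E[\sigma\Psi]=O(L^{-3}).$$
Hence $\|h^\ell\|\rho_\ell=\|h^{\ell-1}\|\rho_{\ell-1}+\widetilde O(L^{-5/2})$. It follows that $\rho=o(1/L)$ and $\tau=\|w^{\ell-1}\|+o(1/L)$. Next,
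$$\mathrm E(pD)^2=(\rho+2c\omega q/n)^2+\tau^2+2c^2\beta^2/n=\|w^{\ell-1}\|^2+2\lambda_{\ell-1}^2/n+o(L^{-3}).$$

The remaining terms come from neurons that change sign. Given $z$, the variable $LD$ is normal with mean $o(1)(1+|z|)$ and standard deviation $L\tau+o(1)$. For fixed $D$,
$$\int\big(w^2-(pD)^2\big)\,dz=\tfrac23sD_+^3-\tfrac43s(-D)_+^3.$$
Substitute $z=u/L$ and use dominated convergence, as in the proof of Theorem 5.1. Since $\mathbb E\zeta_+^3=2/\sqrt{2\pi}$,
$$\mathrm E[w^2-(pD)^2]=-\frac{2s\tau^3}{3\pi}+o(L^{-3}),\qquad \sqrt n\,\mathrm E[b\Psi]=-\frac{\lambda_{\ell-1}s\tau}{\pi}+o(L^{-1}).$$

**The limit equation.** Put $\Theta_\ell=Ls\|w^\ell\|$ and $u=\delta s$. We have shown that
$$L(\lambda_\ell-\lambda_{\ell-1})=-\frac{\lambda_{\ell-1}\Theta_{\ell-1}}\pi+o(1),$$
$$L(\Theta_\ell^2-\Theta_{\ell-1}^2)=2u^2\lambda_{\ell-1}^2-\frac{2\Theta_{\ell-1}^3}{3\pi}+o(1),$$
with $\lambda_0=1$ and $\Theta_0=o(1)$. These recursions keep $|\lambda_\ell|\le1+o(1)$ and $\Theta_\ell^2\le2u^2+o(1)$, so for large $C_0$ no violation occurs.

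Interpolate $(\lambda_\ell,\Theta_\ell^2)$ linearly in $t=\ell/L$. By Arzelà–Ascoli, along any sequence of outcomes satisfying our bounds, these paths and $s$ have subsequential limits. Every limit solves
$$\lambda'=-\frac{\lambda\Theta}\pi,\qquad (\Theta^2)'=2u^2\lambda^2-\frac{2\Theta^3}{3\pi},\qquad \lambda(0)=1,\quad\Theta(0)=0.$$
Any solution has $\lambda>0$. For $t>0$ it also has $\Theta>0$ and $\lambda<1$, because $(\Theta^2)'>0$ wherever $\Theta=0$. Differentiation gives $(\Theta^3/\lambda)'=-3\pi u^2\lambda'$. Thus $\Theta^3=3\pi u^2\lambda(1-\lambda)$, and
$$\lambda'=-(3u^2/\pi^2)^{1/3}\lambda^{4/3}(1-\lambda)^{1/3}.$$
Separating variables gives $I(\lambda(1))=(3u^2/\pi^2)^{1/3}$. The limit is therefore determined by $s$, and (S1.2) gives the profile.

**Validity.** The equation for $\lambda$ says that $\lambda s=G(\lambda)/\delta$. For $s=\alpha m$, the limiting endpoint is positive exactly when $\lambda>1/\alpha$. Since $I$ is decreasing, this is equivalent to $\delta m<G(1/\alpha)$, which gives the validity formula.

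The derivative $G'$ has the sign of $J(\lambda)=I(\lambda)-\frac32(\lambda(1-\lambda))^{-1/3}$. We have
$$J'(\lambda)=-\tfrac12(\lambda(1-\lambda))^{-4/3}<0,$$
and $J$ runs from $+\infty$ to $-\infty$ on $(0,1)$. Hence $G$ has a unique maximizer $\lambda_*$. For any first-order gain, success requires $m\le G(\lambda_*)/\delta+o_P(1)$. Inflation by $1/\lambda_*$ attains the resulting bound on validity. $\square$
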